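# Universal Approximation with Hash Tables: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

RIDDLE is a model that hashes its input several times and averages the table entries it finds. Liu, Coleman, Zhang and Shrivastava showed that it is a universal function approximator, using a Fourier criterion for universal kernels. We give a short proof that needs neither Fourier analysis nor duality. On an event of positive probability, a rescaled hash code is close to any prescribed linear function, so some table has nearly the right output on average. Inserting a badly fitted point into a sketch moves the sketch a definite amount closer to that table, so finitely many insertions fit the target everywhere. The only approximation result used is the Stone–Weierstrass theorem. We recover the full theorem and its error bound, for every $p$-stable hash family, and obtain a rule for choosing the points and weights.

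## 1 Introduction

**Motivation:** A RIDDLE model [9] trains its table entries and leaves its locality-sensitive hash (LSH) functions at their random initial values. It is therefore natural to ask which functions it can represent. The main theorem of [9, Section 4] says that it can approximate every continuous function on a compact set. The theorem has two parts. Weighted sums of the L2 LSH kernel are dense in the continuous functions, and a table with $L$ rows estimates each such sum with error $O(\sqrt{\log(1/\delta)/L})$.

The second part is a routine sampling bound, and the difficulty lies in the first. The earlier arguments we know pass to a spectral representation of the kernel and apply a general universality criterion. That criterion is proved by contradiction in the dual space, and it does not produce the approximating sum.

**Our Proposal:** We work directly with the rows of the table. We write down a row whose expected output is close to the target, and use the squared distance to it as a potential. Our contributions are as follows.

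- We prove the density of LSH kernel sums with one conditional expectation and the expansion of one square (Section 4.1). The complete argument is in Appendices A.1 and A.2.
- The proof is an algorithm: while some point has a large residual, insert that point with the residual as its weight.
- We deduce the approximation guarantee of [9] with the same constant. We prove it for the median-of-means estimate analyzed there, and give a companion bound for the plain average that the model returns (Section 4.2).

No result of [9] is assumed. Its bound on forgetting is a separate result, which we do not revisit.

## 2 Related Work

**Universal Kernels:** Universality of the L2 LSH kernel is stated in [8, 9]. The proof in [9] invokes a criterion of Carmeli et al. [3], by which a shift-invariant kernel is universal if its spectral measure has full support. The calculation there transforms the radial variable only, whereas the criterion concerns the transform on $\mathbb R^d$.

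The shortest complete argument we know from the existing theory has three stages.

1. Write the kernel as a mixture of triangle functions, and use the Fourier transform of the triangle to show that the spectral measure has full support.
2. If the kernel sums are not dense, use the Hahn–Banach and Riesz representation theorems to obtain a nonzero signed measure that annihilates them.
3. Show that the Fourier transform of this measure vanishes, contradicting the uniqueness theorem for such transforms.

See [11, 15] for the last two stages, and [18, Theorem 2.2 and Lemma 3.1] for a streamlined version. Another route uses Schoenberg's characterization of radial kernels [11]. The uniqueness theorem in stage 3 is itself a dual form of the density of exponentials. Our proof keeps such a density statement and dispenses with the rest.

**Random Features:** Viewing a collision probability as an inner product of one-hot vectors is the idea of random binning [14]. The principle that a kernel inherits universality from its features appears in [16, 11]. Sun, Gilbert and Tewari [17] apply it to neural features with continuous activations and fully supported weights, using functional analysis. Approximation by sums of exponentials of linear forms is classical [6]. Lemma 4.2 adapts these ideas to hash codes.

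**Residual Correction:** Algorithm 1 is a form of the relaxation method [1, 12], or of matching pursuit [10]. Its termination proof is the usual potential argument for relaxation and for the perceptron [13]. We claim no novelty for that argument. Our contribution is to pair it with an explicit comparison row, so that it replaces the universality criterion.

**Sketches:** Estimating kernel sums with LSH-indexed counters is due to the RACE line of work [4], with real weights added in [8]. The median-of-means analysis is standard [2]. We reprove these sampling facts to keep the paper self-contained. The hash family is that of Datar et al. [5], in the following slightly more general form.

**Definition 2.1 (Projection hash).** Let $w$ be a random vector that falls in every open ball of $\mathbb R^d$ with positive probability. Let $u$ be uniform on $[0,1)$ and independent of $w$. The hash function and its kernel are
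$$h(x)=\lfloor w\cdot x+u\rfloor,\qquad \mathcal K(x,y)=\Pr[h(x)=h(y)].$$

The L2 LSH function with bucket width $r$ is the case $w\sim\mathcal N(0,r^{-2}I)$. Independent symmetric $p$-stable coordinates, for any $0<p\le2$, also satisfy the definition.

## 3 Building RIDDLE by Residual Correction

Throughout, $\mathcal X\subset\mathbb R^d$ is compact, $g:\mathcal X\to\mathbb R$ is continuous, and $\|\cdot\|_{\mathcal X}$ is the supremum norm on $\mathcal X$.

### 3.1 Architecture

The model consists of independent copies $h_1,\dots,h_L$ of $h$ and a table $S$. Its output is
$$f(q;S,h)=\frac1L\sum_{l=1}^L S[l,h_l(q)].$$
As in the analysis of [9], different hash codes address different columns. Each $h_l$ takes finitely many values on $\mathcal X$, so only finitely many columns are used. The *sketch* of the weighted points $(\alpha_n,x_n)_{n\le N}$ is the table
$$S[l,j]=\sum_{n=1}^N\alpha_n\mathbb 1\{h_l(x_n)=j\}.$$
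Algorithm 1 selects the points and weights. It uses only $g$ and $\mathcal K$, so its output does not depend on the sampled hash functions.

> **Algorithm 1** Residual Correction
>
> **Input:** target $g$, tolerance $\epsilon>0$
>
> **Output:** weighted points $(\alpha_n,x_n)_{n\le N}$
>
> **Initialize:** $N=0$ and $f_0=0$
>
> **while** some $x\in\mathcal X$ has $|g(x)-f_N(x)|>\epsilon$ **do**
> 1. Set $x_{N+1}=x$ and $\alpha_{N+1}=g(x)-f_N(x)$.
> 2. Set $f_{N+1}=f_N+\alpha_{N+1}\mathcal K(x,\cdot)$ and increase $N$ by one.
>
> **end while**

### 3.2 Intuition

A hash function with a long projection vector $w$ acts as a finely graduated ruler in the direction of $w$. A row indexed by it can therefore tabulate a function of that coordinate. Rulers close to a given one are rare, but they have positive probability, and large entries compensate for the rarity. Adding such rows gives a row that is nearly correct on average.

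This row need not be a sketch, and the algorithm never sees it. It only certifies that each insertion makes progress.

## 4 Residual Correction Gives a Universal Approximator

**Proof Sketch:** Lemma 4.2 supplies a row $T$ whose expected output is within $\epsilon/4$ of $g$. Each step of Algorithm 1 lowers the expected squared distance between $T$ and a row of the sketch by at least $\epsilon^2/2$. The algorithm must therefore stop, and then $f_N$ is within $\epsilon$ of $g$. Finally, $L$ independent rows concentrate around $f_N$. Full proofs are in the appendix.

### 4.1 LSH Kernel Sums are Dense

**Definition 4.1 (Random row).** A *random row* is a sequence $T=(T[j])_{j\in\mathbb Z}$ of real measurable functions of $(w,u)$ such that
$$\|T\|^2:=\mathbb E\sum_jT[j]^2<\infty .$$
Its *mean output* is $\overline T(x)=\mathbb E\,T[h(x)]$.

The mean output is finite because $T[h(x)]^2\le\sum_jT[j]^2$. Random rows form a vector space, and $T\mapsto\overline T$ is linear.

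**Lemma 4.2 (Comparison Row).** *For every $\eta>0$ there is a random row $T$ with $\|\overline T-g\|_{\mathcal X}\le\eta$.*

**Theorem 4.3 (Density).** *For every $\epsilon>0$, Algorithm 1 stops after finitely many steps, however it chooses its points. It returns points $x_n\in\mathcal X$ and weights $\alpha_n$ with*
$$f_N=\sum_{n=1}^N\alpha_n\mathcal K(x_n,\cdot),\qquad\|f_N-g\|_{\mathcal X}\le\epsilon .$$
*Moreover, $\mathcal K$ is continuous, shift-invariant and positive semidefinite. It is therefore a universal kernel.*

This contains Lemma 4.2 and Theorem 4.3 of [9].

### 4.2 From Kernel Sums to RIDDLE

Write
$$\tilde f(q)=\sum_n|\alpha_n|\sqrt{\mathcal K(x_n,q)},\qquad B=\sum_n|\alpha_n|.$$
The median-of-means estimate $Z(q)$ splits the $L$ values $S[l,h_l(q)]$ into $k=8\log(1/\delta)$ equal groups and returns the median of the group averages. In statements about $Z$ we take $k$ to be an integer dividing $L$, as [9] does.

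**Theorem 4.4 (Sampling Error).** *Consider the sketch of any fixed weighted points, under any hash family with collision probability $\mathcal K$. For each query $q$, the value $S[l,h_l(q)]$ has mean $f_N(q)=\sum_n\alpha_n\mathcal K(x_n,q)$ and variance at most $\tilde f(q)^2$. For $0<\delta<1$, each of the following holds with probability at least $1-\delta$:*
$$|Z(q)-f_N(q)|\le6\tilde f(q)\sqrt{\frac{\log(1/\delta)}L},\qquad |f(q;S,h)-f_N(q)|\le B\sqrt{\frac{\log(2/\delta)}{2L}} .$$

This contains Theorems 4.4 and 4.5 of [9]. The absolute values in $\tilde f$ are omitted there, but signed weights require them. For weights $\pm1$ at the points $q\pm v$ with $v\neq 0$, the signed sum vanishes although the variance is positive.

Theorems 4.3 and 4.4 and the triangle inequality give the main theorem.

**Theorem 4.5 (Universal Approximation).** *For every compact $\mathcal X$, continuous $g$ and $\epsilon>0$, there are finitely many weighted points in $\mathcal X$ whose sketch has the following properties. Its expected output is within $\epsilon$ of $g$ on all of $\mathcal X$. For every $q\in\mathcal X$ and $0<\delta<1$, each of the following holds with probability at least $1-\delta$:*
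$$|Z(q)-g(q)|\le\epsilon+6\tilde f(q)\sqrt{\frac{\log(1/\delta)}L},\qquad |f(q;S,h)-g(q)|\le\epsilon+B\sqrt{\frac{\log(2/\delta)}{2L}} .$$
*Here $\tilde f(q)\le B$, and $B$ does not depend on $q$, $\delta$ or $L$.*

We close with a by-product that is not needed above. When the table entries are free parameters, as they are in training, the ruler argument handles all queries at once. It also allows a number of columns that is fixed in advance.

**Proposition 4.6 (Free Parameters).** *Given $\mathcal X$, $g$ and $\epsilon>0$, there are $R_0$, $s$ and $\rho<1$ such that the following holds for all $L\geq 1$ and $R\ge R_0$. With probability at least $1-s\rho^L$, some table $S\in\mathbb R^{L\times R}$, indexed by $h_l(x)\bmod R$, has output within $\epsilon$ of $g$ everywhere on $\mathcal X$.*

## 5 Conclusion

The universality of RIDDLE follows from two facts about its rows: a hash code can measure any linear form, and inserting a residual reduces a squared distance. The resulting bound $N\le2\|T\|^2/\epsilon^2$ (Appendix A.2) can be very large, since $T$ is built on rare events, and we make no claim of efficiency. Like the original theorem, ours concerns bucketed projections. It does not cover the SimHash or sparse-projection variants used in practice in [9].

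## A Appendix

We quote two classical results.

- **Stone–Weierstrass theorem.** An algebra of continuous real functions on $\mathcal X$ that contains the constants and separates points is uniformly dense in $C(\mathcal X)$.
- **Hoeffding's inequality [7].** The average of $n$ independent variables, each confined to an interval of length $b$, exceeds its mean by at least $t>0$ with probability at most $e^{-2nt^2/b^2}$.

### A.1 Proof of Lemma 4.2

*Proof.* The linear combinations of the functions $e^{\xi\cdot x}$, $\xi\in\mathbb R^d$, form an algebra that contains the constants and separates points. By Stone–Weierstrass and the linearity of $T\mapsto\overline T$, it suffices to treat $g(x)=e^{\xi\cdot x}$.

Choose $M$ with $|x|\le M$ on $\mathcal X$. For $m\ge1$, the event $A=\{|w-m\xi|\le1\}$ has positive probability. Since $|h(x)-w\cdot x|\le1$, on $A$ we have
$$\left|\frac{h(x)}m-\xi\cdot x\right|\le\frac{M+1}m\qquad\text{for all }x\in\mathcal X.\tag{1}$$
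In particular, $|h(x)|\le J:=m|\xi|M+M+1$ on $A$. Define
$$T[j]=\frac{\mathbb 1_A}{\Pr[A]}\,e^{j/m}\quad\text{for }|j|\le J,\qquad T[j]=0\quad\text{otherwise}.$$
This row has finitely many nonzero entries, each bounded, so $\|T\|<\infty$. Its mean output on $\mathcal X$ is
$$\overline T(x)=\mathbb E\big[e^{h(x)/m}\mid A\big].$$
By (1), this lies between $e^{-(M+1)/m}g(x)$ and $e^{(M+1)/m}g(x)$. Since $g$ is bounded on $\mathcal X$, a large $m$ gives $\|\overline T-g\|_{\mathcal X}\le\eta$. ∎

### A.2 Proof of Theorem 4.3

*Proof.* By Lemma 4.2, choose $T$ with $\|\overline T-g\|_{\mathcal X}\le\epsilon/4$. After $N$ steps, let $D_N$ be the difference between $T$ and a row of the sketch:
$$D_N[j]=T[j]-\sum_{n\le N}\alpha_n\mathbb 1\{h(x_n)=j\},\qquad\text{so that}\qquad\overline{D_N}=\overline T-f_N .$$
Suppose the next step inserts $x$ with weight $\alpha=g(x)-f_N(x)$, where $|\alpha|>\epsilon$. This subtracts $\alpha$ from the single entry $D_N[h(x)]$. Expanding the square of that entry and taking expectations gives
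$$\begin{aligned}\|D_N\|^2-\|D_{N+1}\|^2&=2\alpha\,\overline{D_N}(x)-\alpha^2\\&=\alpha^2+2\alpha\big(\overline T(x)-g(x)\big)\\&\ge|\alpha|\big(|\alpha|-\epsilon/2\big)>\epsilon^2/2 .\end{aligned}$$
The quantity $\|D_N\|^2$ starts at $\|T\|^2$ and is never negative. The algorithm therefore stops within $2\|T\|^2/\epsilon^2$ steps, and its stopping condition is $\|f_N-g\|_{\mathcal X}\le\epsilon$.

For the remaining assertions, averaging over $u$ gives
$$\mathcal K(x,y)=\mathbb E\max\{0,\,1-|w\cdot(x-y)|\}.$$
This depends only on $x-y$, and is continuous by bounded convergence. Finally, for any points $y_i$ and reals $c_i$,
$$\sum_{i,i'}c_ic_{i'}\mathcal K(y_i,y_{i'})=\mathbb E\sum_j\Big(\sum_{i:\,h(y_i)=j}c_i\Big)^2\ge0 .\qquad∎$$

### A.3 Proof of Theorem 4.4

*Proof.* The values
$$Y_l=S[l,h_l(q)]=\sum_n\alpha_n\mathbb 1\{h_l(x_n)=h_l(q)\}$$
are independent and have mean $f_N(q)$. The triangle inequality in $L^2$ gives $(\mathbb EY_l^2)^{1/2}\le\tilde f(q)$, which bounds the variance.

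Put $t=2\tilde f(q)\sqrt{k/L}$. By Chebyshev's inequality, each group average is farther than $t$ from $f_N(q)$ with probability at most $1/4$. The median can be that far only if at least half of the $k$ group averages are. By Hoeffding's inequality, this has probability at most $e^{-k/8}=\delta$. Since $2\sqrt8<6$, the first bound follows.

Each $Y_l$ lies between the sum of the negative weights and the sum of the positive weights, an interval of length $B$. Hoeffding's inequality, applied to both tails, gives the second bound. ∎

### A.4 Proof of Proposition 4.6

*Proof.* By Stone–Weierstrass, choose $\sum_{i=1}^sa_ie^{\xi_i\cdot x}$ within $\epsilon/2$ of $g$. By (1), there are $m$ and $J$ such that on each event $A_i=\{|w-m\xi_i|\le1\}$,
$$|h(x)|\le J\quad\text{and}\quad|a_i|\,\big|e^{h(x)/m}-e^{\xi_i\cdot x}\big|\le\frac\epsilon{2s}\qquad\text{for all }x\in\mathcal X .$$
Let $R_0=2J+1$, so that the integers $j$ with $|j|\le J$ are distinct modulo any $R\ge R_0$. Let $\rho=1-\min_i\Pr[A_i]$.

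With probability at least $1-s\rho^L$, each $A_i$ occurs in some row $l_i$. Start from the zero table and, for every $i$ and every $|j|\le J$, add $La_ie^{j/m}$ to $S[l_i,\,j\bmod R]$. The output on $\mathcal X$ is then $\sum_ia_ie^{h_{l_i}(x)/m}$, which is within $\epsilon$ of $g$. ∎
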